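# A sharp entropy threshold for multicoding of binned spike trains in a calcium-based model of synaptic plasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

The weight of a synapse depends on the pattern of its input as well as on the firing rate. How much of the pattern does the weight retain? We answer this question for the calcium-based model of Shouval et al. in the reduced form analyzed by Hata et al., where the NMDA gain is constant in time. Spike trains are stationary and lie on a time grid. Let $\tau$ be the calcium decay time constant. If an ergodic train has entropy rate below $1/\tau$, we prove that its steady-state weight, known exactly on any interval of gains, determines its entire probability law among all stationary trains on the grid. For each $\tau$, this holds for all grid spacings outside a set of Hausdorff dimension zero that does not depend on the train. Above $1/\tau$, recovery fails for every spacing: infinitely many other ergodic trains produce the same calcium distribution, and hence the same steady-state weights. Outside a zero-dimensional set of $\tau$, the same threshold governs the recovery of joint pre- and postsynaptic firing from the calcium distribution of the Graupner–Brunel model. For $\tau=40$ ms and $80$ ms, the threshold is about 36 and 18 bits per second.

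## 1 Introduction

Long-term potentiation (LTP) and long-term depression (LTD) can be induced by changing either the frequency of stimulation or the timing of spikes. The first dependence is associated with the Bienenstock–Cooper–Munro rule [1], and the second with spike-timing-dependent plasticity [2]. Calcium-based models account for both through one variable, the postsynaptic calcium concentration [3, 4]. Because neurons in vivo fire irregularly, it is important to know which features of an irregular input survive the passage from spikes to calcium to weight.

Earlier studies computed the response to selected inputs. Yeung et al. [5] derived mean calcium transients, Graupner et al. [6] compared the effects of rate and timing under natural firing, and Robert and Vignoud [7] developed a probabilistic framework for such models. Hata et al. [8] showed that regular, Poisson, and gamma inputs of equal rate give different weights, and that the outcome also depends on the calcium decay time constant and the background activity. They took this as support for *multicoding*, and left open what proportion of the information beyond the rate takes part in plasticity. Comparisons within a family of inputs cannot settle that question, since two trains outside the family might still act identically.

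A contracting system can store its input history in the fine structure of its state, an idea known in neuroscience as Cantor coding [9]. For calcium, the ranges of values produced by different histories overlap heavily. The dimension theory of such systems is due to Feng and Hu [10], Hochman [11], Shmerkin [12], and Jordan and Rapaport [13]. For a fixed independent input, absence of dimension loss is known to mean that the state almost surely determines the history (see [10, 14]). That decoder knows the law of the input. In our problem the law is the unknown, competing laws may have any entropy and any memory, and only time averages are observed.

Here we solve this inverse problem for the reduced model of [8] with spike times on a grid. First, we show that the dependence of the weight on the NMDA gain determines the calcium distribution. Next, for all parameters outside a zero-dimensional exceptional set, we prove that this distribution determines every ergodic input whose entropy rate is below $1/\tau$. Finally, we prove that it determines no ergodic input above that rate. Thus the three factors studied in [8] have distinct roles: the pattern is the message, the background activity provides the readout, and the decay time constant sets the capacity.

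## 2 Results

### 2.1 Synaptic weight as a function of the NMDA gain

Fix a bin width $\Delta>0$. A *train* is a stationary probability law $\mu$ on sequences $(x_n)_{n\in\mathbb Z}\in\{0,1\}^{\mathbb Z}$, where $x_n=1$ denotes a spike at time $n\Delta$. As usual in neural coding [15], its entropy rate is

$$h(\mu)=\lim_{n\to\infty}\frac{H(x_1,\dots,x_n)}{n\Delta},$$

where $H$ is Shannon entropy with natural logarithms.

Calcium evolves in continuous time according to

$$Ca(t)=G\,c(t),\qquad \dot c(t)=g(a(t))-c(t)/\tau. \tag{1}$$

Here $a(t)$ is the time since the last spike and $g$ is the NMDA kernel of Eq. (4). The gain $G$, written $H(V)$ in [8], is constant in time. At a fixed input rate, changing the background activity moves $G$ through an interval.

The *calcium histogram* $\rho_\mu$ is the law of $c(t)$ for $t$ uniform in one bin. The steady-state weight is

$$W_\mu(G)=\frac{\int \eta(Gc)\,\Omega(Gc)\,\rho_\mu(dc)}{\int\eta(Gc)\,\rho_\mu(dc)}, \tag{2}$$

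where $\Omega$ and the learning rate $\eta$ are specified in Section 4.1. For constant $\eta$, this is the exact mean stationary weight and is the quantity analyzed in [8]. For calcium-dependent $\eta$, it is the equilibrium of the averaged, slow-learning dynamics.

### 2.2 Recovery of the input below the threshold

We call $(\Delta,\tau)$ *regular* if it satisfies the separation condition of Section 4.2. This condition does not involve the input. For every $\tau$, including 40 ms and 80 ms, the non-regular values of $\Delta$ form a set of Hausdorff dimension zero. The same is true with $\Delta$ and $\tau$ exchanged (Lemma 1).

**Theorem 1.** *Let $(\Delta,\tau)$ be regular, and let $\mu$ be an ergodic train with $h(\mu)<1/\tau$. Let $\nu$ be any train on the same grid. If $W_\nu(G)=W_\mu(G)$ for all $G$ in some nonempty open interval $\mathcal G\subset(0,\infty)$, then $\nu=\mu$.*

The weight curve of one synapse therefore fixes the rate, the interval distribution, and the correlations of every order. No mixing or Markov property is assumed, and the intervals may be unbounded. The competitor $\nu$ need not be ergodic or have small entropy.

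The theorem has two consequences that involve only finite precision.

**Corollary 1.** *Let $(\Delta,\tau)$, $\mu$, and $\mathcal G$ be as in Theorem 1, and fix $k\ge1$ and $\varepsilon>0$. Let $\mathcal K$ be the set of trains whose probability of some spike word of length $k$ differs from that of $\mu$ by at least $\varepsilon$.*

*(a) There are $\delta>0$ and finitely many $G_i\in\mathcal G$ such that $\max_i|W_\nu(G_i)-W_\mu(G_i)|>\delta$ for all $\nu\in\mathcal K$.*

*(b) There is a polynomial $\Omega$ such that, with constant $\eta$, we have $W_\mu(1)>1$ and $W_\nu(1)<1$ for all $\nu\in\mathcal K$.*

Part (b) gives a calcium rule that produces LTP for $\mu$ and LTD for every appreciably different train.

### 2.3 Indistinguishable inputs above the threshold

The converse needs no condition on the parameters.

**Theorem 2.** *Let $\Delta,\tau>0$, let $\mu$ be an ergodic train, and let $k\geq1$. There is an ergodic train $\nu$ with*

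$$\rho_\nu=\rho_\mu,\qquad h(\nu)\le 1/\tau,$$

*and with the same probabilities as $\mu$ for all spike words of length $k$. In particular, if $h(\mu)>1/\tau$, then infinitely many ergodic trains have the same weight (2) as $\mu$, simultaneously for all $G$, $\Omega$, and $\eta$.*

Together, the two theorems measure how much of the input matters for the weight.

**Corollary 2.** *If $(\Delta,\tau)$ is regular and $\mu$ is ergodic, then*

$$\min\{h(\nu):\ \nu\text{ ergodic},\ W_\nu\equiv W_\mu\}=\min\{h(\mu),\,1/\tau\}. \tag{3}$$

For $h(\mu)>0$, the proportion of the entropy rate needed to reproduce the plasticity caused by $\mu$ is thus $\min\{1,\,1/(\tau h(\mu))\}$. When $h(\mu)>1/\tau$, the minimizer in (3) has entropy rate exactly $1/\tau$ and is not determined by its weights. Hence the strict inequality in Theorem 1 cannot be relaxed in general.

### 2.4 Poisson and gamma process inputs

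A binned Poisson input of rate $f$ has independent bins and entropy rate $H_2(f\Delta)/\Delta$, where $H_2$ is the binary entropy. For regular $\Delta$ close to 1 ms, we obtain the following approximate values.

| $\tau$ | Threshold | Critical Poisson rate | Proportion needed at 20 Hz |
|---|---|---|---|
| 40 ms | 36 bits/s | 3.8 Hz | 1/4 |
| 80 ms | 18 bits/s | 1.7 Hz | 1/8 |

Without a grid, Poisson and gamma inputs have infinite entropy rate. They too have indistinguishable counterparts.

**Proposition 1.** *Let $\tau>0$, and consider a stationary continuous-time renewal input whose intervals have a density and finite mean. There is a stationary ergodic point process that is not renewal and has the same rate, interval distribution, and calcium histogram.*

### 2.5 Joint presynaptic and postsynaptic firing

In the linear calcium model of Graupner and Brunel [4], the input is a pair $x_n=(x_n^{\rm pre},x_n^{\rm post})\in\{0,1\}^2$, and

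$$c(t)=\sum_{n\Delta\le t}J(x_n)e^{-(t-n\Delta)/\tau},\qquad J(x)=C_{\rm pre}x^{\rm pre}+C_{\rm post}x^{\rm post}.$$

A presynaptic delay of a whole number of bins can be absorbed into the indexing. Plasticity is driven by the fractions of time that $c$ spends above given levels, which are the tails of the calcium histogram.

**Theorem 3.** *Fix $\Delta>0$ and distinct positive $C_{\rm pre},C_{\rm post}$. For all $\tau$ outside a set of Hausdorff dimension zero, every ergodic pair with joint entropy rate below $1/\tau$ is the only stationary pair on the grid with its calcium histogram. For every $\tau$, every ergodic pair with joint entropy rate above $1/\tau$ shares its histogram with infinitely many other ergodic pairs.*

## 3 Discussion

For ergodic inputs on a grid and a gain that is constant in time, our findings are as follows. (1) At regular parameters, the weight curve determines the full law of any input with entropy rate below $1/\tau$. (2) At all parameters, every input above $1/\tau$ can be replaced by one with entropy rate at most $1/\tau$, without changing the weights or the statistics up to any prescribed range. (3) Outside a zero-dimensional set of $\tau$, the same threshold applies to the joint firing of two neurons in the Graupner–Brunel model.

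These results give the multicoding hypothesis of [8] an exact form. Below the threshold, no summary of the input law, whether its rate, its interval variability, or finitely many correlations, can be guaranteed to explain the weights, because the weights separate that law from every other. Above the threshold, part of the input is invisible to every rule of the form (2). The role of $\tau$ is notable. Slow calcium lowers the frequency needed for LTP [8], but it also lowers the threshold: doubling $\tau$ halves it.

The proof of Theorem 1 has two main steps. An input with entropy rate below $1/\tau$ is forced to be a Markov chain in the synaptic state, because the Markov chain with the same one-step statistics would otherwise give calcium too large a dimension. The state at spike times can then be detected in the continuous-time histogram, because each calcium peak leaves a square-root singularity there.

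Some exceptional parameters must be excluded; Section 4.2 gives an example. We have not determined whether a specified pair such as $\Delta=1$ ms, $\tau=40$ ms is regular. The recent removal of separation assumptions for self-similar measures [16, 17] concerns independent inputs, whereas our argument uses general ergodic ones.

Other limitations remain. We do not classify the inputs with $h=1/\tau$. Corollary 1 gives no numerical bound on the precision required, which may be very high. We also leave open the effects of a fluctuating gain and of a calcium-dependent learning rate that is not slow.

## 4 Materials and methods

### 4.1 Model

Following [3, 8], each spike resets the NMDA current to the start of the kernel

$$g(a)=0.75\,e^{-a/\tau_f}+0.25\,e^{-a/\tau_s},\qquad \tau_f=50\text{ ms},\quad\tau_s=200\text{ ms}, \tag{4}$$

with $g(\infty)=0$. We take the bounded solution of (1). The weight obeys $\dot W=\eta(Ca)[\Omega(Ca)-W]$. With calcium in µM and $\operatorname{sig}(t)=1/(1+e^{-t})$,

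$$\Omega(y)=\tfrac14+\operatorname{sig}(80y-44)-\tfrac14\operatorname{sig}(80y-28).$$

The rate $\eta$ is either a positive constant or $\eta(y)=[p_1/(p_2+y^3)+p_4]^{-1}$ with positive rational $p_1,p_2,p_4$. This includes the values in [8].

Put

$$\chi=\Delta/\tau,\qquad r=e^{-\chi},\qquad \bar h=\Delta h,$$

so that the threshold is $\bar h=\chi$. Let $C_n=c(n\Delta)$, and let $A_n=\min\{j\ge0:x_{n-j}=1\}$ be the age in bins, with $\min\emptyset=\infty$. Then

$$A_{n+1}=\begin{cases}0,&x_{n+1}=1,\\A_n+1,&x_{n+1}=0,\end{cases}\qquad C_{n+1}=rC_n+\beta(A_n), \tag{5}$$

where $\beta(a)=\int_0^\Delta e^{-(\Delta-s)/\tau}g(a\Delta+s)\,ds$. Thus $0\le C_n\le c^*:=\beta(0)/(1-r)<\tau$.

The law of $(A_0,C_0)$ determines $\rho_\mu$. Since $c(t)$ is continuous in $x$, the map $\mu\mapsto\rho_\mu$ is affine and weakly continuous. We call the train without spikes *silent*; it is the only train with histogram $\delta_0$. We use the standard fact that $\bar h$ is affine on mixtures of trains.

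### 4.2 Regular parameters and the dimension formula

An interspike interval of $T$ bins transforms calcium by

$$S_T(y)=r^Ty+b(T),\qquad b(T)=r^T\int_0^{T\Delta}e^{s/\tau}g(s)\,ds.$$

A finite family of affine contractions of $\mathbb R$ is *exponentially separated* if there is $\kappa>0$ such that the following holds for infinitely many $n$: the compositions indexed by any two distinct words of length $n$ either have different slopes or differ by at least $\kappa^n$ at $0$. We call $(\Delta,\tau)$ *regular* if $\{S_1,\dots,S_K\}$ is exponentially separated for every $K\ge2$.

For such a family $\{\varphi_i\}$, write $\Pi(i_1,i_2,\dots)=\lim_n\varphi_{i_1}\circ\cdots\circ\varphi_{i_n}(0)$. We use two published theorems.

**Theorem A** (Hochman [11, Theorem 1.8]). *Suppose the coefficients of the maps depend real-analytically on a parameter in a compact interval, the slopes are nonzero, and distinct infinite words give distinct functions $\Pi$ of the parameter. Then exponential separation holds outside a set of Hausdorff dimension zero.*

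**Theorem B** (Jordan and Rapaport [13, Theorem 1.1], based on [12]). *For an exponentially separated family, the image under $\Pi$ of any ergodic shift-invariant law is exact dimensional. Its dimension is the minimum of $1$ and the entropy per symbol divided by the mean of $-\log|\varphi_{i_1}'|$.*

**Lemma 1.** *If one of $\Delta,\tau$ is fixed, the non-regular values of the other form a set of Hausdorff dimension zero.*

*Proof.* Fix $K$. The function

$$\Pi(T_1,T_2,\dots)=\sum_{i\ge1}r^{T_1+\dots+T_{i-1}}b(T_i)$$

is real-analytic in each parameter on $(0,\infty)$. To show that distinct words give distinct functions, we cancel their common prefix and assume that their first letters differ.

As $\tau\to0$, we have $\Pi/\tau\to g(T_1\Delta)$, which determines $T_1$. As $\Delta\to\infty$, every $b(T)$ tends to zero while $b(T)/r^T$ stays bounded below. Hence $\Pi\sim b(T_1)$ and $\Delta^{-1}\log\Pi\to-T_1/\max(\tau,\tau_s)$, which again determines $T_1$. Apply Theorem A and take a countable union over $K$ and over compact intervals. ∎

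Theorem 1 does fail at some parameters. Consider the interval words $u=(1,1,2)$ and $v=(3,1)$, in chronological order. Their maps both have slope $r^4$. At $0$, the map of $v$ is larger for small $\tau$, since $g(\Delta)>g(2\Delta)$. The map of $u$ is larger for large $\tau$, since $\int_0^{\Delta}g+\int_0^{2\Delta}g>\int_0^{3\Delta}g$. The maps therefore coincide for some $\tau$. For that $\tau$, the periodic trains repeating $uv$ and $uuvv$ start each block at the common fixed point. They are distinct trains of zero entropy with the same histogram.

### 4.3 Derivation of the calcium histogram from the weight

**Lemma 2.** *If $W_\mu=W_\nu$ on a nonempty open interval of gains, then $\rho_\mu=\rho_\nu$.*

*Proof.* Both weights are real-analytic on a neighborhood of $[0,\infty)$, so their Taylor series at $0$ agree. We may take $\eta=1$ in the constant case. Write

$$\eta(y)=\sum_{j\ge0}\eta_jy^j,\qquad \eta(y)[\Omega(y)-\Omega(0)]=\sum_{j\ge1}d_jy^j.$$

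If $M_j$ are the moments of the histogram, then

$$W(G)-\Omega(0)=\frac{\sum_{j\ge1}d_jM_jG^j}{\sum_{j\ge0}\eta_jM_jG^j}.$$

The coefficient of $G^j$ is $d_jM_j/\eta_0$ plus a function of $M_1,\dots,M_{j-1}$. The histogram has compact support, so it suffices to prove that every $d_j$ is nonzero.

Define $R_0(u)=1/(1+u)$ and $R_{j+1}=-uR_j'$. The only pole of $R_j$ is at $-1$, and it has order $j+1$. For $j\ge1$, the $j$th Taylor coefficient of $\Omega$ is

$$\frac{80^j}{j!}\left[R_j(\zeta^{11})-\tfrac14R_j(\zeta^7)\right],\qquad\zeta=e^4.$$

The $\eta_i$ are rational and $\eta_0\ne0$. Thus $d_j$ is the value at $e^4$ of a rational function over $\mathbb Q$ that has a pole of order $j+1$ at $e^{i\pi/11}$. This function is nonzero and $e^4$ is transcendental, so $d_j\neq0$. ∎

### 4.4 Derivation of the entropy of the calcium level

We repeatedly use the following observation. If $X_n$ takes at most $e^{O(n)}$ values and $D_n$ has a fixed law on a countable set, then

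$$H(X_n)\le H(X_n\mid D_n)+o(n). \tag{6}$$

Indeed, merge all but $L$ values of $D_n$ into one value, of probability $\varepsilon_L$. This gives $H(X_n)\le\log(L+1)+H(X_n\mid D_n)+\varepsilon_LO(n)$, and we can make $\varepsilon_L$ arbitrarily small.

Write $[c]_n=\lfloor c/r^n\rfloor$.

**Lemma 3.** *Let $\lambda$ be a train.*

*(a) We have $\limsup_n H([C_0]_n)/n\le\bar h(\lambda)$. If $\lambda$ is ergodic and $\bar h(\lambda)<\chi$, the law of $C_0$ is singular with respect to Lebesgue measure.*

*(b) If $(\Delta,\tau)$ is regular and $\lambda$ is ergodic, then $\liminf_n H([C_0]_n)/n\ge\min\{\bar h(\lambda),\chi\}$.*

*Proof.* (a) The data $(A_{-n},x_{-n+1},\dots,x_0)$ locate $C_0$ in an interval of length $\tau r^n$. Together with (6), this gives the inequality. In the ergodic case, choose $h'\in(\bar h(\lambda),\chi)$. By the Shannon–McMillan theorem and tightness of $A_{-n}$, these data lie in a set of size $e^{nh'}$ with probability tending to one. So $C_0$ lies, with probability tending to one, in a set of Lebesgue measure at most $\tau e^{-n(\chi-h')}$. This proves singularity.

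(b) The silent case is trivial. Otherwise, fix $K\ge2$ and insert spikes into long intervals by setting $x'_n=1$ exactly when $K$ divides $A_n$. The resulting train $\lambda'$ is ergodic, has intervals of at most $K$ bins, and has ages $A_n'=A_n\bmod K$. Put $\xi_n=\mathbf 1\{A_n\ge K\}$ and $e_K=H(\xi_0)$, so that $e_K\to0$ as $K\to\infty$. Since $x_n=x_n'(1-\xi_n)$,

$$\bar h(\lambda)\le\bar h(\lambda')+e_K. \tag{7}$$

The difference $\beta(A_j')-\beta(A_j)$ vanishes unless $\xi_j=1$. When $\xi_j=1$ and $-n\le j<0$, the age $A_j$ is determined by $A_{-n}$ and $\xi_{-n},\dots,\xi_{-1}$, because each run of ones in $\xi$ begins at age $K$. These data therefore determine $C_0'-C_0$ up to $O(r^n)$. By (6),

$$H([C_0']_n)\le H([C_0]_n)+ne_K+o(n). \tag{8}$$

Condition on $x_0'=1$, an event of probability $f'>0$. The past intervals form an ergodic sequence in $\{1,\dots,K\}$, and $C_0'$ is its image under $\Pi$. By the formulas of Abramov and Kac, its entropy per symbol is $\bar h(\lambda')/f'$ and its mean logarithmic contraction is $\chi/f'$. Theorem B shows that this conditional law of $C_0'$ has exact dimension $d=\min\{1,\bar h(\lambda')/\chi\}$.

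On $\{A_0'=a\}$ we have $x'_{-a}=1$ and $C_0'=S_a(C_{-a}')$, where $S_0$ is the identity. Hence the unconditional law of $C_0'$ also gives zero mass to every Borel set of Hausdorff dimension below $d$. Lower entropy dimension is at least lower Hausdorff dimension [11, Section 1.2], so $\liminf_n H([C_0']_n)/n\ge\chi d$. Combine this with (7) and (8), and let $K\to\infty$. ∎

### 4.5 Derivation of the Markov property below the threshold

For $k\ge0$, define the *state of order $k$* by

$$Z_n=(\mathbf a_n,C_n),\qquad\mathbf a_n=(A_{n-k},\dots,A_n).$$

It is a function of $(x_j)_{j\le n}$ and determines $x_{n-k},\dots,x_n$. By (5), $(Z_n,x_{n+1})$ determines $Z_{n+1}$, and $(Z_n,A_{n-k-1})$ determines $Z_{n-1}$. Conversely, any two-sided sequence obeying (5), with $C_n\in[0,c^*]$, is the state sequence of the spikes $x_n=\mathbf 1\{A_n=0\}$.

Consequently, the stationary Markov chain with the same law of $(Z_0,Z_1)$ as a train $\lambda$ defines a train $\tilde\lambda$. We call it the *Markov version* of $\lambda$. It has two standard properties.

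**(M1)** We have $\bar h(\tilde\lambda)=H_\lambda(x_1\mid Z_0)\ge H_\lambda(x_1\mid x_j,\ j\le0)=\bar h(\lambda)$. Equality means that $x_1$ is conditionally independent of the past given $Z_0$, and hence that $\lambda=\tilde\lambda$.

**(M2)** The train $\tilde\lambda$ is ergodic exactly when every Borel set $B$ with $\mathbf 1_B(Z_0)=\mathbf 1_B(Z_1)$ $\lambda$-almost surely has $\lambda(Z_0\in B)\in\{0,1\}$. This condition depends only on the null sets of the law of $(Z_0,Z_1)$. It holds whenever $\lambda$ is ergodic.

In the rest of this subsection and in Section 4.6, we take $k=0$ and write $m_\lambda$ for the law of $Z_0=(A_0,C_0)$.

**Lemma 4.** *Let $(\Delta,\tau)$ be regular, and let $\mu$ be ergodic with $\bar h(\mu)<\chi$. Every train $\nu$ can be written as $\nu=\alpha\mu+\nu''$, where $0\le\alpha\le1$ and $\nu''$ is a shift-invariant nonnegative measure with $m_{\nu''}\perp m_\mu$.*

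*Proof.* Call $B$ invariant if $\mathbf 1_B(Z_0)=\mathbf 1_B(Z_1)$ almost surely under both $\mu$ and $\nu$. Among invariant sets with $m_\mu(B)=1$, choose one minimizing $\alpha=m_\nu(B)$. The minimum is attained by intersecting a minimizing sequence.

Let $\nu'$ be the restriction of $\nu$ to $\{Z_0\in B\}$, and let $\nu''=\nu-\nu'$. Both are shift-invariant, and $m_{\nu''}\perp m_\mu$. Choose $\varepsilon>0$ so small that

$$\lambda=\frac{\mu+\varepsilon\nu'}{1+\varepsilon\alpha}$$

satisfies $\bar h(\lambda)<\chi$.

We claim that $\tilde\lambda$ is ergodic. Suppose $\mathbf 1_{B'}(Z_0)=\mathbf 1_{B'}(Z_1)$ $\lambda$-almost surely. Since $\mu$ is ergodic, we may assume $m_\mu(B')=1$ after taking a complement. The set $B\cap B'$ is invariant, so minimality gives $m_\nu(B\cap B')=\alpha$. Thus $m_\lambda(B')=1$, and (M2) proves the claim.

The variable $C_0$ has the same law under $\lambda$ and $\tilde\lambda$. Applying Lemma 3(b) to $\tilde\lambda$ and Lemma 3(a) to $\lambda$, we obtain

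$$\min\{\bar h(\tilde\lambda),\chi\}\le\bar h(\lambda)<\chi.$$

Hence $\bar h(\tilde\lambda)\le\bar h(\lambda)$, and (M1) gives $\lambda=\tilde\lambda$. In particular, $\lambda$ is ergodic. Since $\mu$ is shift-invariant and $\mu\ll\lambda$, it follows that $\mu=\lambda$, that is, $\nu'=\alpha\mu$. ∎

### 4.6 Calcium peaks and the proof of Theorem 1

The histogram averages over continuous time, which smooths the law of $C_0$. An Abel transform recovers enough of the singular part.

**Lemma 5.** *Let $\mu$ be ergodic and not silent, and suppose its law of $C_0$ is singular with respect to Lebesgue measure. If a train $\nu$ has $\rho_\nu=\rho_\mu$, then $m_\nu$ and $m_\mu$ are not mutually singular.*

*Proof.* For $y\in[0,c^*]$, let $\gamma_y$ solve $\dot\gamma=g(u)-\gamma/\tau$ with $\gamma(0)=y$. This is the calcium trace following a spike at level $y$. We have

$$\dot\gamma_y(0)>0,\qquad (e^{u/\tau}\dot\gamma_y)'=e^{u/\tau}g'(u)<0,$$

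and $\gamma_y(u)\to0$ uniformly in $y$ as $u\to\infty$. Thus $\gamma_y$ has a single critical point $u_y>0$, a nondegenerate maximum that depends smoothly on $y$. Its height $\hat\gamma(y)$ satisfies $\hat\gamma'(y)=e^{-u_y/\tau}>0$.

Fix $\ell_0\in(0,\hat\gamma(0))$. Choose $U>\max_y u_y$ such that $\gamma_y(u)<\ell_0$ for all $y$ and all $u\ge U$. By nondegeneracy,

$$v=\operatorname{sgn}(u-u_y)\sqrt{\hat\gamma(y)-\gamma_y(u)}$$

is a smooth change of variable on $[0,U]$. Its inverse $u=\phi_y(v)$ has $\phi_y'>0$, and $\phi_y'$ and $\phi_y''$ are bounded uniformly in $y$.

For $t>0$ and $\ell>\ell_0$, put

$$\Psi_{y,t}(\ell)=\int_0^t(\gamma_y(u)-\ell)_+^{-1/2}\,du,$$

where the integrand is zero when $\gamma_y(u)\le\ell$. This vanishes for $\ell\ge\hat\gamma(y)$. For smaller $\ell$, set $R=\sqrt{\hat\gamma(y)-\ell}$ and substitute $v=R\sin\theta$:

$$\Psi_{y,t}(\ell)=\int_{\theta_1(R)}^{\theta_2(R)}\phi_y'(R\sin\theta)\,d\theta.$$

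Here $v_1$ and $v_2$ correspond to $u=0$ and $u=\min(t,U)$, and $\theta_i(R)$ is the arcsine of $v_i/R$ after clipping this ratio to $[-1,1]$.

Each $\theta_i$ is monotone, bounded, and locally absolutely continuous in $R>0$. Therefore $\Psi_{y,t}$ is locally absolutely continuous on $(\ell_0,\hat\gamma(y))$, with total variation bounded uniformly in $y$ and $t$. Its limit as $\ell\uparrow\hat\gamma(y)$ is

$$w(y,t)=\tfrac\pi2\,\phi_y'(0)\,[1+\operatorname{sgn}(t-u_y)].$$

It follows that

$$\Psi_{y,t}(\ell)=w(y,t)\,\mathbf 1\{\ell<\hat\gamma(y)\}+\int_\ell^\infty\psi_{y,t}(s)\,ds,\qquad\sup_{y,t}\|\psi_{y,t}\|_{L^1}<\infty. \tag{9}$$

Let $T=\min\{n\ge1:x_n=1\}$. For any train $\lambda$, define the finite *peak measure*

$$\sigma_\lambda(D)=\Delta^{-1}E_\lambda\big[x_0\,w(C_0,T\Delta)\,\mathbf 1\{\hat\gamma(C_0)\in D\}\big].$$

Decompose time into interspike intervals; the silent realization contributes nothing at positive calcium levels. Stationarity, (9), and Fubini's theorem give, for $\ell>\ell_0$,

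$$\int(c-\ell)_+^{-1/2}\rho_\lambda(dc)=\Delta^{-1}E_\lambda[x_0\Psi_{C_0,T\Delta}(\ell)]=\sigma_\lambda((\ell,\infty))+\int_\ell^\infty\psi_\lambda(s)\,ds,$$

with $\psi_\lambda\in L^1$. All peak heights exceed $\ell_0$. Hence $\rho_\mu=\rho_\nu$ implies that $\sigma_\mu-\sigma_\nu$ is absolutely continuous.

The measure $\sigma_\mu$ is singular, because $\hat\gamma$ is smooth and the law of $C_0$ is singular. It is also nonzero. Otherwise every interval would end before its peak, giving $C_1>C_0$ almost surely, contrary to stationarity. Restricting to a Lebesgue-null set that carries $\sigma_\mu$, we conclude that $\sigma_\nu\ge\sigma_\mu\ne0$.

If $m_\mu\perp m_\nu$, their restrictions to $\{A_0=0\}$ would be mutually singular. Since $\hat\gamma$ is injective, this would give $\sigma_\mu\perp\sigma_\nu$, a contradiction. ∎

*Proof of Theorem 1.* Lemma 2 gives $\rho_\nu=\rho_\mu$. If $\mu$ is silent, so is $\nu$. Otherwise write $\nu=\alpha\mu+\nu''$ as in Lemma 4. If $\alpha<1$, the train $\nu''/(1-\alpha)$ has histogram $\rho_\mu$, and its state law is singular to $m_\mu$. This contradicts Lemmas 3(a) and 5. Hence $\alpha=1$. ∎

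*Proof of Corollary 1.* The set $\mathcal K$ is weakly compact. By Theorem 1, it is covered by the open sets $\{\nu:|W_\nu(G)-W_\mu(G)|>\delta\}$ with $G\in\mathcal G$ and $\delta>0$. A finite subcover proves (a).

For (b), note that $\mathcal K$ is a finite union of compact convex sets, so its convex hull is compact. The hull does not contain $\mu$, since an ergodic law is an extreme point of the stationary laws. By Theorem 1, the compact convex set of its histograms does not contain $\rho_\mu$. The Hahn–Banach theorem gives a continuous function on $[0,\tau]$ whose integral strictly separates $\rho_\mu$ from this set. Approximate it uniformly by a polynomial, and adjust the sign and additive constant. ∎

### 4.7 Construction of indistinguishable inputs

The idea is to generate future spikes from information about past spikes that calcium has already lost. Reusing randomness in this way is the principle of bits-back coding [18], and the coupling below is a form of the interval algorithm [19]. The entropy difference in Step 1 is a version of the projection entropy of Feng and Hu [10].

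**Lemma 6.** *Let $\mu$ be ergodic, $k\ge0$, and $\varepsilon>0$. There is an ergodic train $\nu$ with $\bar h(\nu)\le\chi+\varepsilon$ under which the state of order $k$ has the same law as under $\mu$.*

*Proof.* We may assume that $\mu$ is not silent. By (M2), we may also replace it by its Markov version of order $k$. Put

$$h^+=H(x_1\mid Z_0),\qquad h^-=H(A_{-k-1}\mid Z_0).$$

We have $h^-\le H(A_{-1}\mid A_0)<\infty$. Indeed, $A_0$ determines $A_{-1}$ except at a spike, where $A_{-1}+1$ is an interspike interval with finite mean and hence finite entropy.

*Step 1: $h^+-h^-\le\chi$.* Let $B=(A_{-n-k},\dots,A_0)$. The Markov property, in both directions of time, gives

$$H(B\mid Z_{-n})=nh^+,\qquad H(B\mid Z_0)=nh^-.$$

Write $\langle c\rangle_N=\lfloor2^Nc\rfloor$ and $n'=\lceil n\chi/\log2\rceil$. Given $B$, we have $C_0=r^nC_{-n}+\text{constant}$, so $\langle C_0\rangle_{N+n'}$ leaves at most two values for $\langle C_{-n}\rangle_N$. Therefore

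$$H(\langle C_0\rangle_{N+n'}\mid B)\ge H(\langle C_{-n}\rangle_N\mid B)-\log2.$$

By stationarity,

$$H(\langle C_0\rangle_{N+n'}\mid\mathbf a_0)\le H(\langle C_{-n}\rangle_N\mid\mathbf a_{-n})+n'\log2.$$

Subtracting gives an inequality between conditional mutual informations:

$$I(B;\langle C_0\rangle_{N+n'}\mid\mathbf a_0)\le I(B;\langle C_{-n}\rangle_N\mid\mathbf a_{-n})+(n'+1)\log2.$$

Letting $N\to\infty$, we obtain

$$H(B\mid\mathbf a_0)-nh^-\le H(B\mid\mathbf a_{-n})-nh^++n\chi+2\log2,$$

in which all terms are finite. Now $H(B\mid\mathbf a_{-n})\le H(x_{-n+1},\dots,x_0)$, whereas (6) gives $H(B\mid\mathbf a_0)\ge H(x_{-n+1},\dots,x_0)-o(n)$. Divide by $n$ and let $n\to\infty$.

*Step 2: coupling the past to the future.* Let

$$V^-=(A_{-n-k},\dots,A_{-k-1}),\qquad V^+=(x_1,\dots,x_n),$$

and let $p_z$ and $q_z$ be their conditional laws given $Z_0=z$. Fix $\delta>0$. By the Markov property and the ergodic theorem, for large $n$ each of the events

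$$E^-=\{p_{Z_0}(V^-)\le e^{-n(h^--\delta)}\},\qquad E^+=\{q_{Z_0}(V^+)\ge e^{-n(h^++\delta)}\}$$

has probability at least $1-\delta$.

Enumerate the possible values of $V^-$ and $V^+$ once and for all. For each $z$, partition $[0,1)$ into consecutive intervals of lengths $p_z(\cdot)$, and separately into consecutive intervals of lengths $q_z(\cdot)$. Use one uniform point to select both $V^-$ and $V^+$. This coupling preserves the laws of $(V^-,Z_0)$ and $(Z_0,V^+)$.

By Step 1, an interval belonging to $E^-$ meets at most $e^{n(\chi+2\delta)}+2$ intervals belonging to $E^+$. Conditioning on whether $E^-\cap E^+$ occurs, we find that under the coupling

$$H(V^+\mid V^-,Z_0)\le\log2+\log\big(e^{n(\chi+2\delta)}+2\big)+2\delta n\log2\le n(\chi+4\delta)+\log6. \tag{10}$$

The pair $(V^-,Z_0)$ is equivalent to the block $(Z_{-n},\dots,Z_0)$, and $(Z_0,V^+)$ is equivalent to $(Z_0,\dots,Z_n)$. The coupling therefore defines a Markov transition from one block to the next that preserves the block law under $\mu$. Concatenate a two-sided stationary chain of such blocks, and shift by an independent uniform element of $\{0,\dots,n-1\}$. The result is a train $\lambda$ with the same law of $(Z_0,Z_1)$ as $\mu$. By (10),

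$$\bar h(\lambda)\le\chi+4\delta+(\log6)/n.$$

*Step 3: restoring ergodicity.* Set $\lambda'=(1-\delta)\lambda+\delta\mu$. Choose $K\ge k$ such that

$$H_{\lambda'}(x_1\mid x_{-K},\dots,x_0)\le\bar h(\lambda')+\delta,$$

and let $\nu$ be the Markov version of $\lambda'$ of order $K$. It has the required law of the order-$k$ state. By (M1), $\bar h(\nu)\le\bar h(\lambda)+2\delta$, which is at most $\chi+\varepsilon$ for small $\delta$ and large $n$.

Two consecutive states of order $K$ are equivalent to the path $(Z_{k-K},\dots,Z_1)$ of states of order $k$. Under $\lambda$, this path has the same initial law as under $\mu$. Almost surely, each of its steps has positive probability under the transition kernel of $\mu$, which allows at most two successors. Since $\mu$ is Markov, the path law under $\lambda$ is absolutely continuous with respect to that under $\mu$. The path laws under $\lambda'$ and $\mu$ thus have the same null sets, and (M2) shows that $\nu$ is ergodic. ∎

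*Proof of Theorem 2.* Start with $\nu_0=\mu$ and $k_0=k$. Obtain $\nu_j$ from $\nu_{j-1}$ by Lemma 6, with order $k_{j-1}$ and $\varepsilon=1/j$. Then choose $k_j>k_{j-1}$ so large that, under $\nu_j$:

- $H(x_1,\dots,x_{k_j})/k_j\le\chi+2/j$;
- the frequency in $x_1,\dots,x_{k_j}$ of each word of length at most $j$ has variance at most $1/j$.

All later trains agree with $\nu_j$ on words of length $k_j$. They therefore converge weakly to a train $\nu$ satisfying both bounds for every $j$. The first bound gives $\bar h(\nu)\le\chi$. The second shows that the limiting frequency of each word is almost surely constant, so $\nu$ is ergodic. It agrees with $\mu$ on words of length $k$, and $\rho_\nu=\rho_\mu$ by continuity.

If $\bar h(\mu)>\chi$, the trains obtained as $k\to\infty$ all differ from $\mu$ and converge to it. Hence infinitely many of them are distinct. ∎

*Proof of Corollary 2.* If $\nu$ is ergodic, $W_\nu\equiv W_\mu$, and $h(\nu)<1/\tau$, then Theorem 1 applied to $\nu$ gives $\nu=\mu$. This proves the lower bound. It is attained by $\mu$ when $h(\mu)\le1/\tau$, and by the train of Theorem 2 otherwise. ∎

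### 4.8 Derivation of the results for renewal inputs and spike pairs

*Proof of Proposition 1.* Let $T_i$ be the intervals, now measured in continuous time, and let $F$ be their distribution function. Let $Y_i<\tau$ be the calcium level at spike $i$. Then $Y_i=\gamma_{Y_{i-1}}(T_i)$, where $T_i$ is independent of $Y_{i-1}$.

For every $y<\tau$, the function $\gamma_y$ has only one critical point, so $Y_i$ has a density. For fixed $t$, the map $y\mapsto\gamma_y(t)$ is affine and invertible. Hence $(Y_i,T_i)$ has a joint density. Let $U_i$ be the conditional distribution function of $T_i$ given $Y_i$, evaluated at $T_i$. Then $U_i$ is uniform and independent of $Y_i$.

Define a new Markov transition for $(Y_i,T_i)$. With probability $1/2$, set $T_{i+1}=F^{-1}(U_i)$; otherwise draw $T_{i+1}$ independently from $F$. Then put $Y_{i+1}=\gamma_{Y_i}(T_{i+1})$. The law of $(Y_i,T_{i+1})$ is unchanged, and so the original law of $(Y_i,T_i)$ remains invariant. The corresponding stationary point process has the same rate, interval distribution, and histogram.

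The new chain is ergodic, because its kernel dominates half of the original ergodic kernel and has the same invariant law. With probability $1/2$, the next interval equals a specified function of the past. This is impossible for a renewal process with an interval density. ∎

*Proof of Theorem 3.* Here $C_n=c(n\Delta)$ obeys $C_n=rC_{n-1}+J(x_n)$, and $J$ takes four distinct values. Distinct digit sequences give distinct power series in $r$. By Theorem A, the four maps $y\mapsto ry+J(x)$ are exponentially separated outside a zero-dimensional set of $\tau$.

Take the state $Z_n=C_n$. Two consecutive states determine the intervening input symbol, so Markov versions are defined as before and satisfy (M1) and (M2). The entropy bound in Lemma 3(a) holds because $n$ input symbols locate $C_0$ up to $O(r^n)$. Lemma 3(b) follows directly from Theorem B. The proof of Lemma 4 uses only these facts, so its conclusion holds with $m_\lambda$ the law of $C_0$.

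For $j\ge1$,

$$\int c^j\rho_\lambda(dc)=\frac{1-r^j}{j\chi}\,E_\lambda[C_0^j].$$

Equal histograms therefore imply $m_\nu=m_\mu$. In the decomposition of Lemma 4, this forces $\nu''=0$, which proves uniqueness.

For the converse, use the states $Z_n=(x_{n-k},\dots,x_n,C_n)$. The proofs of Lemma 6 and Theorem 2 apply with $x$ in place of $A$. The only other change is that the input alphabet has four letters, which alters the constants multiplying $\delta$ and allows four successors of a state. ∎
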